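# Optimal Exploration in Lipschitz MDPs Needs an Exponential Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ok, Proutiere and Tranos (2018) identified the asymptotically optimal regret $K_\Phi\log T$ of ergodic MDPs with Lipschitz transitions and rewards. They bounded $K_\Phi$ independently of the number $S$ of states. We show that $S$ nevertheless governs when this rate can be reached. We construct MDPs with fixed bias span $H$, gap $\delta$ and action set in which $K_\Phi\le 2H^2/\delta$, the cost of exploring a single (state, action) pair. Yet, up to horizons $e^{\Omega(S)}$, every algorithm that learns on the class has regret $\Omega(S_{\rm lip}A_{\rm lip}\frac{H^2}{\delta}\log T)$ on them, where $S_{\rm lip}$ and $A_{\rm lip}$ are covering numbers. We prove that this is also the exact worst-case order of $K_\Phi\log T$. Finally, we give an algorithm showing that the dependence on $S$ is sharp. It approaches $K_\Phi\log T$ with an additive term $O(S)$, and it approaches the usual linear relaxation of $K_\Phi$ with an additive term independent of $S$.

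## 1 Introduction

The reason to assume structure in Reinforcement Learning is to make regret insensitive to the numbers $S$ and $A$ of states and actions. Ok, Proutiere and Tranos (2018), hereafter OPT, made this precise for ergodic MDPs. For a known structure $\Phi$, every uniformly good algorithm has regret at least $(K_\Phi(\phi)-o(1))\log T$ on the MDP $\phi$. Their algorithm DEL matches this bound under regularity assumptions. For the Lipschitz structure they proved
$$K_\Phi(\phi)\le K_{\rm lip}(\phi)\le 8\frac{(H+1)^3}{\delta_{\min}^2}S_{\rm lip}A_{\rm lip}.$$
Here $K_{\rm lip}$ is the value of a linear program, $H$ is the bias span, and $\delta_{\min}$ is the minimal gap. The covering numbers $S_{\rm lip}$ and $A_{\rm lip}$ stay bounded as $S$ and $A$ grow.

These results let $T$ tend to infinity with $S$ fixed, although they are meant for large $S$. In this paper we ask how large $T$ must be for $K_\Phi\log T$ to describe the regret. The answer is $e^{\Theta(S)}$, even with fast mixing, large gaps and a fixed action set. We obtain three results.

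1. We prove a finite-time lower bound that exceeds $K_\Phi\log T$ by a factor of order $S_{\rm lip}A_{\rm lip}$ up to horizons $e^{\Omega(S)}$ (Theorem 1). Consequently, a guarantee within any fixed factor of $K_\Phi\log T$ needs an additive term $\Omega(S)$.
2. We improve the displayed upper bound by a factor $(H+1)/\delta_{\min}$. We show that the new bound is attained, up to constants, in all dimensions (Theorem 2).
3. We give a uniformly good algorithm with two versions (Theorem 3). One approaches $K_{\rm lip}\log T$ with an additive term independent of $S$ and $A$. The other approaches the exact constant, for slightly enlarged Lipschitz parameters, with an additive term $O(S)$. By Theorem 1, the first cannot be improved by more than a constant factor on our examples, and the additive term of the second has the optimal order.

## 2 Related Work

Asymptotic problem-specific lower bounds for ergodic MDPs are due to Burnetas and Katehakis (1997), Graves and Lai (1997) and OPT. Boone and Maillard (2025) extended them to communicating MDPs. In bandits, such bounds are known to miss finite-time effects (Simchowitz et al., 2017; Garivier et al., 2019; Jun and Zhang, 2020). Zamir et al. (2026) prove lower bounds on the lower-order terms of minimax regret in unstructured MDPs, in terms of the bias span.

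The closest work is that of Wagenmaker and Foster (2023). They show that instance-optimality can be delayed by the need to *learn the optimal exploration rates*, as when one informative arm is hidden among many. They also bound from below the time needed to learn these rates in episodic tabular problems. Our obstruction is different. All our hard instances have the same optimal policies and the same optimal rates, and the learner may be told both. What takes time is verifying that these rates are sufficient. Our proof uses the paired perturbations of uniformity testing (Paninski, 2008), in the high-confidence regime studied by Diakonikolas et al. (2018).

On the algorithmic side, the guarantee for DEL is asymptotic. Wagenmaker and Foster obtain polynomial lower-order terms for episodic tabular problems. Our algorithm follows the estimate, test and commit scheme of Dong and Ma (2023). What is new is the dependence of its additive term on $S$ and $A$.

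In Lipschitz bandits the constraint is scalar and the most confusing instances are explicit (Magureanu et al., 2014). Park et al. (2021) study how the resulting constant depends on the Lipschitz parameter. For Lipschitz MDPs, state aggregation gives regret bounds that are free of $S$ but polynomial in $T$ (Ortner and Ryabko, 2012; Kar and Singh, 2024). We know of no earlier result showing that the exact logarithmic constant brings back a dependence on $S$.

## 3 Models and Objectives

Let $\mathcal S\subset[0,D]^d$ and $\mathcal A\subset[0,D']^{d'}$ be finite, and write $z=(x,a)\in\mathcal Z=\mathcal S\times\mathcal A$. In an MDP $\phi$, playing $z$ produces a next state with law $p_\phi(z)$ and an independent Bernoulli reward with mean $r_\phi(z)$. The MDP is ergodic if every stationary policy induces an irreducible chain.

**Lipschitz MDPs.** Let $\rho(z,z')=L|x-x'|+L'|a-a'|$, where $|\cdot|$ is the Euclidean norm. The structure $\Phi$ consists of the MDPs such that, for all $z,z'$,
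$$\|p_\phi(z)-p_\phi(z')\|_1\le\rho(z,z'),\qquad |r_\phi(z)-r_\phi(z')|\le\rho(z,z').$$
This is the structure of OPT with both exponents equal to one. We write $\Phi_\gamma$ when $\rho$ is replaced by $(1+\gamma)\rho$.

**The learning problem.** For $u:\mathcal S\to\mathbb R$, let $\mathbf B_\phi u(z)=r_\phi(z)+p_\phi(z)\cdot u$ and $\operatorname{sp}u=\max u-\min u$. An ergodic $\phi$ has an optimal gain $g_\phi$, a bias $h_\phi$ with span $H$, and gaps
$$\delta_\phi(z)=g_\phi+h_\phi(x)-\mathbf B_\phi h_\phi(z)\ge0.$$
Let $\mathcal O(\phi)$ be the set of pairs with zero gap, and $\delta_{\min}$ the smallest positive gap. If $Z_t$ is the pair played at time $t$, the regret of an algorithm $\pi$ from a fixed initial state is
$$R_T^\pi(\phi)=\mathbb E\sum_{t\le T}\delta_\phi(Z_t).$$
By telescoping, this is within $H$ of the regret defined in OPT. An algorithm is *uniformly good* if its regret is $o(T^\alpha)$ for every $\alpha>0$ and every ergodic $\phi\in\Phi$.

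Finite-time statements need quantitative assumptions. For $\tau\ge1$ and $\delta>0$, let $\mathcal M(\tau,\delta)$ be the set of $\phi\in\Phi$ such that:

- **(M1)** $\|p_\phi(z)-p_\phi(z')\|_1\le2(1-1/\tau)$ for all $z,z'$.
- **(M2)** For all $z\in\mathcal Z$, $y\in\mathcal S$ and $b\in(0,1]$, the law $p_\phi(z)$ gives mass at least $b^d/\tau$ to the states within distance $b$ of $y$.
- **(M3)** $g_\phi\le1-1/\tau$, and every positive gap is at least $\delta$.

None of these conditions involves $S$ or $A$. Condition (M2) implies ergodicity.

**Preliminaries and notations.** Let $\mathrm{KL}_{\phi|\psi}(z)$ be the divergence between the laws of the observation at $z$ under $\phi$ and $\psi$. Write $\phi\ll\psi$ if it is finite for all $z$. The confusing set $\Delta_\Phi(\phi)$ consists of the $\psi\in\Phi$ with $\phi\ll\psi$ that agree with $\phi$ on $\mathcal O(\phi)$ and share no optimal policy with it. By the optimality equation and policy improvement, the last requirement can be replaced by
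$$F_\psi(z):=\mathbf B_\psi h_\phi(z)-\mathbf B_\phi h_\phi(z)>\delta_\phi(z)\quad\text{for some }z\notin\mathcal O(\phi).\tag{1}$$
For all $\phi,\psi\in\Phi$, the Lipschitz conditions give
$$|\mathbf B_\psi u(z)-\mathbf B_\psi u(z')|\le(1+\operatorname{sp}u)\rho(z,z'),\qquad |F_\psi(z)-F_\psi(z')|\le2(H+1)\rho(z,z').\tag{2}$$

Both constants of OPT are infima of $\sum_z\eta(z)\delta_\phi(z)$ over exploration rates $\eta\ge0$ on the sub-optimal pairs. For $K_\Phi(\phi)$, the constraints are $\sum_z\eta(z)\mathrm{KL}_{\phi|\psi}(z)\ge1$ for all $\psi\in\Delta_\Phi(\phi)$. For $K_{\rm lip}(\phi)$, they are
$$\sum_z\eta(z)\Big[\frac{\delta_\phi(z')}{H+1}-2\rho(z,z')\Big]_+^2\ge2\quad\text{for all }z'\notin\mathcal O(\phi).\tag{3}$$
Finally, $S_{\rm lip}=\min\{S,(8LD\sqrt d\,(H+1)/\delta_{\min}+1)^d\}$, and $A_{\rm lip}$ is defined in the same way from $A,L',D',d'$.

All proofs are given in the appendix.

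## 4 Regret Lower Bounds

Uniform goodness places no restriction on an algorithm at a given horizon. We replace it by the requirement that the regret be at most $T^{3/4}$ on finitely many MDPs of the class. The algorithm may be randomized, and it may know $T$ and the whole construction.

**Theorem 1.** *Let $d,d'\ge1$, $H\ge2$ and $0<\delta\le H/600$. Set $\varepsilon=\delta/H$, $L=L'=D'=1$ and $D=8$. There exist integers $N,T_0$ and an action set, depending only on $(d,d',H,\delta)$, with the following property. For every $S\ge2N$, there are finite families $(\phi_\sigma)$ and $(\psi_z)$ in $\mathcal M(4HN,\delta)$, on a common set of $S$ states, such that:*

*(i) Each $\phi_\sigma$ has bias span $H$, minimal gap $\delta$, and $N$ sub-optimal pairs. Moreover $N\ge c\,\varepsilon^{-(d+d')}\ge c'S_{\rm lip}A_{\rm lip}$, where $c,c'>0$ depend only on $d,d'$.*

*(ii) For every $\sigma$ and every $\gamma\in[0,\varepsilon]$,*
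$$K_{\Phi_\gamma}(\phi_\sigma)\le\frac{2H^2}{\delta}.$$

*(iii) If $T\ge T_0$ and $R_T^\pi(\psi_z)\le T^{3/4}$ for all $z$, then*
$$\operatorname*{avg}_\sigma R_T^\pi(\phi_\sigma)\ge\min\Big\{10^{-4}N\frac{H^2}{\delta}\log T,\ \frac\delta2\sqrt{S\log T}\Big\}.$$

The first term is the smaller one whenever
$$T\le e^{\kappa S},\qquad\kappa=(5000\,\varepsilon^2/N)^2.$$
Throughout this range, the regret exceeds $K_\Phi(\phi_\sigma)\log T$ by a factor of order $N$. Exploring the $N$ sub-optimal pairs separately, with no structure at all, asymptotically costs $O(N\frac{H^2}{\delta}\log T)$. Thus the gain promised by $K_\Phi$ is unavailable before time $e^{\kappa S}$, apart from an absolute constant.

Slow mixing plays no role here: for $H=2$, the chain restarts with probability $1/2$ at each step. The effect is also not confined to the boundary of the structure, since in $\Phi_\varepsilon$ the $\phi_\sigma$ satisfy all Lipschitz inequalities strictly.

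**Corollary 1.** *In the setting of Theorem 1, let $\gamma\in[0,\varepsilon]$ and $0<\Lambda\le N/60000$. Suppose that an algorithm satisfies*
$$R_T^\pi(\phi)\le\Lambda\,(K_{\Phi_\gamma}(\phi)+1)\log T+B$$
*for all $T$ and all $\phi\in\mathcal M(4HN,\delta)$. If $S$ is large enough, then $B\ge c''S$, where $c''>0$ does not depend on $S$.*

Since $N\to\infty$ as $\delta/H\to0$, the corollary covers every fixed factor $\Lambda$.

### 4.1 The hard instances

With $\mathbb N=\{0,1,\dots\}$, let
$$\mathcal S_0=\{x\in6\varepsilon\mathbb N^d:|x|\le\tfrac1{50}\},\quad\mathcal A_0=\{a\in6\varepsilon\mathbb N^{d'}:|a|\le\tfrac1{50}\},\quad\mathcal A_*=\{\tfrac{a}{4|a|}:a\in\mathcal A_0\setminus\{0\}\}.$$
The action set is $\mathcal A_0\cup\mathcal A_*$. Put $\mathcal Z_0=\mathcal S_0\times\mathcal A_0$, $N=|\mathcal Z_0|$, $z_0=(0,0)$ and $s(z)=\rho(z,z_0)$.

Let $e_1$ be the first basis vector. Besides $\mathcal S_0$, the states are $y_0=3e_1$, $y_1=5e_1$, and a set $\mathcal G$ of $S-|\mathcal S_0|-2$ equally spaced points from $7e_1$ to $8e_1$. In $\mathcal G$, fix a state $y_2$ and $n=\lfloor(|\mathcal G|-1)/2\rfloor$ disjoint pairs of other states $(x_i^+,x_i^-)$, called *twins*. Since $N\ge|\mathcal S_0|+4$, we have $n\ge S/4$.

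Write $\mathbf 1_y$ for the point mass at $y$. For $\sigma\in\{-1,1\}^n$, define
$$U=\mathbf 1_{y_2}-\mathbf 1_{y_0},\qquad V=\tfrac12(\mathbf 1_{y_2}-\mathbf 1_{y_1}),\qquad W_\sigma=\frac1{2n}\sum_{i=1}^n\sigma_i(\mathbf 1_{x_i^+}-\mathbf 1_{x_i^-}),$$
$$\mu=\tfrac14\big(\mathbf 1_{y_0}+\mathbf 1_{y_1}+\mathrm{unif}(\mathcal S_0)+\mathrm{unif}(\mathcal G)\big),\qquad\nu=\tfrac14\big(\mathbf 1_{y_0}+\mathbf 1_{y_1}+\mathbf 1_{y_2}+\mathrm{unif}(\text{twins})\big).$$
In $\phi_\sigma$, the reward is $0$ at $y_0$ and $1$ elsewhere. With $\lambda=1-1/H$, the transition law is $p_\sigma(z)=\mu/H+k_\sigma(z)$, where
$$k_\sigma(z)=\begin{cases}\lambda\mathbf 1_{y_0}&x=y_0,\\ \lambda\mathbf 1_{y_2}-10\varepsilon U&x=y_1,\\ \lambda\mathbf 1_{y_2}&x\in\mathcal G,\\ \lambda\nu+[s(z)-\frac1{20}]_+V+[\frac1{20}-s(z)]_+W_\sigma&x\in\mathcal S_0.\end{cases}$$
Let $\phi_0$, with kernel $p_0$, be the same MDP with $W_\sigma$ replaced by $0$. For $z\in\mathcal Z_0$, obtain $\psi_z$ from $\phi_0$ by adding $3\varepsilon U$ to the transition law at $z$ alone.

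The construction uses a rigidity property of the $\ell_1$ norm. Each sub-optimal pair $z$ lies on a geodesic from an optimal pair to $z_0$. Along this geodesic, $p_\sigma$ moves at the largest speed allowed. Any Lipschitz kernel with the same two endpoints must then lie between them at $z$, coordinate by coordinate, and this keeps $z$ sub-optimal. Exploring $z_0$ alone therefore rules out all $N$ pairs.

On $\mathcal Z_0$, however, the motion is in the direction $W_\sigma$. It is spread over $2n$ states with unknown signs, and optimal pairs reveal nothing about it. Until the learner has detected this motion with confidence $1-T^{-\Omega(1)}$, it must explore as it would in $\phi_0$, where there is no rigidity.

### 4.2 The worst-case constant

The MDP $\phi_0$ also determines how large the asymptotic constant can be.

**Theorem 2.** *Every ergodic $\phi\in\Phi$ satisfies*
$$K_\Phi(\phi)\le K_{\rm lip}(\phi)\le8\frac{(H+1)^2}{\delta_{\min}}S_{\rm lip}A_{\rm lip}.$$
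*Conversely, $\phi_0$ has bias span $H$ and minimal gap $\delta$, and*
$$K_\Phi(\phi_0)\ge\frac{NH^2}{150\,\delta}\ge\frac{c'}{150}\,\frac{H^2}{\delta}S_{\rm lip}A_{\rm lip}.$$

The first inequality is from OPT. The second refines their covering argument, in the manner usual for Lipschitz bandits (Kleinberg et al., 2008). Together, Theorems 1 and 2 show that the $\phi_\sigma$ behave until time $e^{\kappa S}$ like the hardest Lipschitz MDPs with their span and gap.

## 5 Algorithms

We now show that Theorem 1 is sharp. Fix $\tau$ and $\delta$ such that $\mathcal M=\mathcal M(\tau,\delta)$ is non-empty, and fix a resolution $\zeta>0$.

Partition $\mathcal S$ and $\mathcal A$ by grids so that each product cell has $\rho$-diameter at most $\zeta/3$. Let $\mathcal R$ contain one representative pair from each non-empty cell, and let $[z]$ be the representative of $z$. The size of $\mathcal R$ is bounded independently of $S$ and $A$.

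The algorithm records next states through a partition $\mathcal P$ of $\mathcal S$. In the *coarse* version, $\mathcal P$ is the grid partition. In the *fine* version, it consists of singletons. Let $P_\psi(z)$ be the joint law of the block of the next state and the reward. For $\psi\in\Phi$, we have $\|P_\psi(z)-P_\psi(z')\|_1\le3\rho(z,z')$.

The algorithm maintains a guess $\hat\phi\in\mathcal M$. To *sample* $w=(x,a)\in\mathcal R$, it follows a stationary optimal policy of $\hat\phi$ until the state is within $\zeta/(3L)$ of $x$. It then plays $a$ and records the outcome. When there is no guess yet, it waits under any stationary policy.

A guess is *safe* for an ergodic $\psi$ if some optimal policy of $\psi$ uses only pairs of $\mathcal O(\hat\phi)$, and $\delta_\psi<\delta$ on $\mathcal O(\hat\phi)$. We measure evidence by a robust form of the KL divergence:
$$I(P,Q)=\sup_f\Big\{\min_{\|P'-P\|_1\le6\zeta}P'\cdot f-\log\max_{\|Q'-Q\|_1\le\zeta}Q'\cdot e^f\Big\}\ge0,$$
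where $P'$ and $Q'$ are probability laws. The *plan* of $\hat\phi$ is a minimizer of $\sum_{w\in\mathcal R}\eta(w)\delta_{\hat\phi}(w)$ over $\eta\ge0$, subject to $\eta=\zeta^{-2}$ on $\mathcal R\cap\mathcal O(\hat\phi)$ and
$$\sum_{w\in\mathcal R}\eta(w)\,I(P_{\hat\phi}(w),P_\psi(w))\ge1\quad\text{for all ergodic }\psi\in\Phi\text{ for which }\hat\phi\text{ is not safe}.\tag{4}$$

> **Algorithm 1: Guess and Verify** $(\zeta,n_0,\mathcal P)$
>
> For attempts $i=1,2,\dots$, each using fresh data:
>
> 1. **Estimate.** Sample each $w\in\mathcal R$ exactly $n_0$ times. Choose $\hat\phi\in\mathcal M$ such that every $P_{\hat\phi}(w)$ is within $2\zeta$ of its empirical law in $\ell_1$. If there is none, choose any $\hat\phi\in\mathcal M$. Compute its plan $\eta$, and discard the samples.
> 2. For levels $\ell=1,2,\dots$:
>    - **Explore.** Bring the number of samples of each $w$ up to $n_0+\lceil\ell\eta(w)\rceil$.
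>    - **Verify.** If some empirical law is farther than $6\zeta$ from $P_{\hat\phi}(w)$, run UCRL2 on all pairs for $2^i$ steps and end the attempt.
>    - **Exploit.** Otherwise, run UCRL2 restricted to $\mathcal O(\hat\phi)$ for $\lceil e^\ell\rceil$ steps.

Each call to UCRL2 starts afresh. We use one fact about it. On a fixed communicating MDP, a run of $k$ steps with confidence parameter $1/(3k)$ has expected regret $O(1+\log k)$ (Jaksch et al., 2010, Theorem 4).

**Theorem 3.** *Let $\gamma\in(0,1]$. There exist $\zeta$, $C_0$ and $C$, depending only on $\gamma,\tau,\delta$ and $L,L',D,D',d,d'$, such that the following holds with $n_0=C_0|\mathcal P|$. Both versions of Algorithm 1 are uniformly good on $\Phi$. For all $\phi\in\mathcal M(\tau,\delta)$ and all $T\ge1$,*
$$R_T^{\rm coarse}(\phi)\le(K_{\rm lip}(\phi)+\gamma)\log T+C,\qquad R_T^{\rm fine}(\phi)\le(K_{\Phi_\gamma}(\phi)+\gamma)\log T+CS.$$

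No uniqueness or continuity of the optimal rates is assumed. The enlargement from $\Phi$ to $\Phi_\gamma$ takes the place of those assumptions, and Theorem 1 and Corollary 1 allow the same enlargement.

For the instances of Section 4.1, take $\gamma=\varepsilon$. The coarse version meets the hypothesis of Theorem 1(iii) beyond a horizon independent of $S$. From that horizon until $e^{\kappa S}$, the optimal regret on the $\phi_\sigma$ is therefore of order $N\frac{H^2}{\delta}\log T$, up to factors depending on $d,d'$. For $T\ge e^{CS}$, the fine version has regret at most $3\frac{H^2}{\delta}\log T$. The transition occurs at $\log T=\Theta(S)$.

## 6 Extensions and Future Work

Our bounds on the transition time match in $S$, but we have not matched their dependence on $H$, $\delta$ and the dimensions. The hard instances use nearly all of the Lipschitz budget, and it would be useful to know the size of the delay when a fixed fraction is left unused. Hölder exponents below one would need a different construction, since the metric then has no geodesics. Finally, Algorithm 1 only establishes what is statistically achievable. It takes $\tau$ and $\delta$ as inputs, and we make no claim about its computational cost.

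## A Proof of Theorem 1

Throughout this section, $\tau=4HN$. Note that $s\le1/25$ on $\mathcal Z_0$, and $1/4\le s\le0.27$ on $\mathcal S_0\times\mathcal A_*$.

### A.1 Properties of the instances

**Lemma 1.** *The MDPs $\phi_\sigma$, $\phi_0$ and $\psi_z$ belong to $\mathcal M(\tau,\delta)$ and have bias span $H$. In $\phi_\sigma$ and $\phi_0$, the set of sub-optimal pairs is $\mathcal Z_0$, and the gap of $(x,a)\in\mathcal Z_0$ is $(1+5|x|)\delta$.*

**Proof of Lemma 1.** *Validity.* Each of the four parts of $\lambda\nu$ has mass at least $1/8$, so each twin has mass at least $1/(16n)$. The perturbations remove at most $0.11$ from $y_1$, at most $1/(40n)$ from a twin, and at most $3\varepsilon\le1/200$ from $y_0$. Also $10\varepsilon\le\lambda$. Hence every transition law has the form $\mu/H+k(z)$, with $k(z)\ge0$ of mass $\lambda$.

*Lipschitz conditions.* The sets $\mathcal S_0,\{y_0\},\{y_1\},\mathcal G$ are at distance at least $2$ from one another, so no constraint between them is binding. Rewards are constant on each set, and transition laws are constant on each of the last three.

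The vectors $V$ and $W_\sigma$ have unit $\ell_1$ norm. Thus on $\mathcal S_0\times\mathcal A$, both $p_\sigma$ and $p_0$ are 1-Lipschitz functions of $s$, which is itself 1-Lipschitz for $\rho$.

For $\psi_z$, only the constraints involving $z$ remain. The law at $z$ is at distance $6\varepsilon$ from the laws at the other pairs of $\mathcal Z_0$, and $6\varepsilon$ is the grid spacing. Its distance from the law at $o\in\mathcal S_0\times\mathcal A_*$ is at most
$$s(o)-\tfrac1{20}+6\varepsilon\le s(o)-\tfrac1{25}\le\rho(o,z).$$

*Bias and gaps.* The measures $k(z)$ do not charge $\mathcal S_0$. Substitution shows that the optimality equation is solved by $g=\mu\cdot h/H$ and
$$h(y_0)=0,\quad h(y_1)=H-10\delta,\quad h=H\text{ on }\mathcal G,\quad h(x)=1+\max_ak(x,a)\cdot h\in[1,H]\text{ on }\mathcal S_0.$$
So the span is $H$, and $g\le3/4$. We have $V\cdot h=5\delta$, $W_\sigma\cdot h=0$ and $U\cdot h=H$.

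In $\phi_\sigma$ and $\phi_0$, all pairs outside $\mathcal Z_0$ are therefore optimal. The gap of $(x,a)\in\mathcal Z_0$ is $5\delta(\frac14+|x|-\frac1{20})=(1+5|x|)\delta\le1.1\delta$. In $\psi_z$, the value of $z$ increases by $3\delta$. Hence $z$ is the only optimal pair at its state, and the other pairs there have gap at least $1.9\delta$. Gaps at the other states are unchanged. This proves (M3).

*Mixing.* The common component $\mu/H$ gives (M1). It also gives mass at least $1/\tau$ to each state outside $\mathcal G$. A ball of radius $b\le1$ centered in $\mathcal G$ contains at least a fraction $b/2$ of $\mathcal G$, so it receives mass at least $b/(8H)\ge b^d/\tau$. This proves (M2). $\square$

Counting grid points gives $N\ge(300\sqrt d\,\varepsilon)^{-d}(300\sqrt{d'}\,\varepsilon)^{-d'}$. Since $(H+1)/\delta\le2/\varepsilon$, the product $S_{\rm lip}A_{\rm lip}$ is at most a constant depending on $d,d'$ times $\varepsilon^{-(d+d')}$. Part (i) follows.

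### A.2 Rigidity

**Lemma 2.** *If $\gamma\le\varepsilon$ and $\psi\in\Delta_{\Phi_\gamma}(\phi_\sigma)$, then $\|p_\psi(z_0)-p_\sigma(z_0)\|_1>\varepsilon$.*

**Proof of Lemma 2.** Suppose that this distance is at most $\varepsilon$. Let $z=(x,a)\in\mathcal Z_0$ satisfy (1). Let $o=(x,a/(4|a|))$, taking any action of $\mathcal A_*$ if $a=0$. Then $o$ is optimal, so $p_\psi(o)=p_\sigma(o)$. Moreover,
$$\rho(o,z)+\rho(z,z_0)=s(o).$$
Put
$$u=p_\sigma(z_0)-p_\sigma(o)=\tfrac1{20}W_\sigma-(s(o)-\tfrac1{20})V,\qquad v=p_\psi(z)-p_\sigma(o).$$
Since $V$ and $W_\sigma$ have disjoint supports, $\|u\|_1=s(o)$. Also $u(y_1)\ge1/10$. The Lipschitz condition for $\psi$ gives
$$\|v\|_1\le(1+\varepsilon)\rho(o,z),\qquad\|u-v\|_1\le(1+\varepsilon)\rho(z,z_0)+\varepsilon\le\tfrac1{20}.$$
The vector $u-v$ sums to zero, so $v(y_1)\ge\frac1{10}-\frac1{40}=\frac3{40}$.

Let $m$ be the sum of $|v(y)|$ over the states outside the support of $u$. The triangle inequality, applied coordinate by coordinate, yields
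$$\|u\|_1+2m\le\|v\|_1+\|u-v\|_1\le(1+\varepsilon)s(o)+\varepsilon.$$
Hence $m\le0.635\,\varepsilon$.

On the support of $u$, the function $h-H$ vanishes except at $y_1$, where it equals $-10\delta$. Since $v$ sums to zero,
$$v\cdot h=v\cdot(h-H)\le-10\delta\cdot\tfrac3{40}+Hm\le(-0.75+0.635)\delta<0.$$
The reward at $o$ is $1$, and $r_\psi(z)\le1$. Therefore $\mathbf B_\psi h(z)<\mathbf B_{\phi_\sigma}h(o)=g+h(x)$, which contradicts (1). $\square$

By Pinsker's inequality, every confusing $\psi$ has $\mathrm{KL}_{\phi_\sigma|\psi}(z_0)\ge\varepsilon^2/2$. So the rate $2/\varepsilon^2$ at $z_0$ alone is feasible. Its cost is $2\delta/\varepsilon^2=2H^2/\delta$, which proves part (ii).

Exchanging two twins as destinations preserves $\ell_1$ distances, divergences and $h$. The program defining $K_{\Phi_\gamma}(\phi_\sigma)$ is thus the same for every $\sigma$, as stated in Section 2.

### A.3 Change of measure

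Bounding KL by $\chi^2$ gives, for $z\in\mathcal Z_0$,
$$\mathrm{KL}_{\phi_0|\psi_z}(z)\le9\varepsilon^2\Big(\frac1{1/8-3\varepsilon}+8\Big)\le150\,\varepsilon^2.\tag{5}$$
Let
$$M=\Big\lceil\min\Big\{\frac{N\log T}{5000\,\varepsilon^2},\sqrt{S\log T}\Big\}\Big\rceil.$$
Stop the trajectory after observing the outcome of the $M$-th play in $\mathcal Z_0$, or after step $T$ if that comes first. Let $\mathbb P_\sigma$, $\mathbb P_0$ and $\mathbb Q_z$ be its laws under $\phi_\sigma$, $\phi_0$ and $\psi_z$. Put $\bar{\mathbb P}=\operatorname{avg}_\sigma\mathbb P_\sigma$.

Let $\mathcal E$ be the event that $\mathcal Z_0$ is played fewer than $M$ times in $T$ steps. It is determined by the stopped trajectory. If $\bar{\mathbb P}(\mathcal E)\le1/2$, the average regret is at least $\delta M/2$, which is the claim of part (iii). Assume instead that $\bar{\mathbb P}(\mathcal E)>1/2$.

**The mixture is close to $\phi_0$.** The kernels $p_\sigma$ and $p_0$ agree outside $\mathcal Z_0$. For $z\in\mathcal Z_0$, all twins have the same probability $q\ge1/(16n)$ under $p_0(z)$. Hence
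$$\sum_y\frac{p_\sigma(y|z)p_{\sigma'}(y|z)}{p_0(y|z)}=1+\big(\tfrac1{20}-s(z)\big)^2\frac{\sigma\cdot\sigma'}{2n^2q}\le e^{\omega},\qquad\omega=\frac{[\sigma\cdot\sigma']_+}{50n}.$$
Multiply the running likelihood ratios of $\phi_\sigma$ and $\phi_{\sigma'}$ against $\phi_0$, and include a factor $e^{-\omega}$ for each play in $\mathcal Z_0$. By the last display, the result is a supermartingale under $\phi_0$. With $\mathcal L_\sigma=d\mathbb P_\sigma/d\mathbb P_0$, we get $\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le e^{M\omega}$.

Jensen's inequality and the bound $e^{[b]_+}\le1+e^b$ now give
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\log\operatorname*{avg}_{\sigma,\sigma'}\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le\log\Big(1+\cosh^n\frac M{50n}\Big)\le\log2+\frac{M^2}{5000n}.$$
For $T\ge3$ we have $M\le2\sqrt{S\log T}$. As $n\ge S/4$, the last term is at most $0.01\log T$.

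**Some pair is under-explored.** Choose $z=(x,a)\in\mathcal Z_0$ whose expected number of plays in the stopped trajectory, under $\bar{\mathbb P}$, is at most $M/N$. The log-likelihood ratio of $\phi_0$ to $\psi_z$ changes only on transitions from $z$ to $y_0$ or $y_2$. These transitions have the same probabilities in $\phi_\sigma$ as in $\phi_0$. By (5),
$$\begin{aligned}\mathrm{KL}(\bar{\mathbb P}\|\mathbb Q_z)&=\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)+\bar{\mathbb E}\log\frac{d\mathbb P_0}{d\mathbb Q_z}\\&\le\log2+0.01\log T+\frac{150\,\varepsilon^2M}{N}\le0.04\log T+2.\end{aligned}\tag{6}$$

**The event $\mathcal E$ is unlikely under $\psi_z$.** Every transition reaches $x$ with probability at least $1/\tau$. So $x$ is visited at least $T/(2\tau)$ times, except with probability $e^{-\Omega(T/\tau)}$. On $\mathcal E$, all but at most $M$ of these visits incur a gap of at least $\delta$.

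Choose $T_0$ so that $N\log T/(5000\varepsilon^2)+1\le T/(4\tau)$ for $T\ge T_0$. Then $M\le T/(4\tau)$. Markov's inequality and the hypothesis on $\pi$ give
$$\mathbb Q_z(\mathcal E)\le e^{-\Omega(T/\tau)}+\frac{4\tau}{\delta}T^{-1/4}\le T^{-1/5},$$
after increasing $T_0$ if needed. By the data processing inequality,
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb Q_z)\ge\bar{\mathbb P}(\mathcal E)\log\frac1{\mathbb Q_z(\mathcal E)}-\log2\ge0.1\log T-\log2.$$
This contradicts (6) once $T_0$ is large enough. None of the conditions on $T_0$ involves $S$, so part (iii) is proved. $\square$

**Proof of Corollary 1.** We may assume that $B\le S$. Take $T=\lfloor e^{\kappa S}\rfloor$. Theorem 2 bounds $K_{\Phi_\gamma}(\psi_z)$ independently of $S$. For large $S$, the assumed guarantee thus gives $R_T^\pi(\psi_z)=O(S)\le T^{3/4}$. Parts (ii) and (iii), together with $H^2/\delta\ge1$, yield
$$B\ge(10^{-4}N-3\Lambda)\frac{H^2}{\delta}\log T\ge\frac{N}{20000}\,\frac{H^2}{\delta}\log T=\Omega(S).\qquad\square$$

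## B Proof of Theorem 2

Let $\psi\in\Delta_\Phi(\phi)$, and let $z'$ satisfy (1). The quantity $F_\psi(z)$ is the difference between two expectations of a variable with range at most $H+1$. By Pinsker's inequality and (2),
$$\mathrm{KL}_{\phi|\psi}(z)\ge2\Big[\frac{\delta_\phi(z')}{H+1}-2\rho(z,z')\Big]_+^2.$$
So (3) implies the constraints defining $K_\Phi$, and $K_\Phi\le K_{\rm lip}$.

Next, cover the states by cubes of side $\delta_{\min}/(8L\sqrt d\,(H+1))$, and cover the actions likewise. This partitions $\mathcal Z$ into at most $S_{\rm lip}A_{\rm lip}$ cells of $\rho$-diameter at most $\delta_{\min}/(4(H+1))$. In each cell that contains a sub-optimal pair, choose the sub-optimal pair $w$ with the *smallest* gap. Set $\eta(w)=8(H+1)^2/\delta_\phi(w)^2$, and set all other rates to zero.

For every sub-optimal $z'$ in the cell of $w$,
$$\frac{\delta_\phi(z')}{H+1}-2\rho(w,z')\ge\frac{\delta_\phi(w)}{2(H+1)}.$$
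Hence (3) holds. Each cell costs at most $8(H+1)^2/\delta_{\min}$, which proves the upper bound.

For the converse, Lemma 1 shows that $\psi_z\in\Delta_\Phi(\phi_0)$, and $\psi_z$ differs from $\phi_0$ only at $z$. By (5), every feasible $\eta$ has $\eta(z)\ge1/(150\varepsilon^2)$ on all of $\mathcal Z_0$. Each of these $N$ pairs has gap at least $\delta$. $\square$

## C Proof of Theorem 3

**Notations and preliminaries.** Let $K=K_{\rm lip}(\phi)$ for the coarse version and $K=K_{\Phi_\gamma}(\phi)$ for the fine one. Until Section C.3, constants in $O(\cdot)$ depend only on $\gamma,\tau,\delta,L,L',D,D',d,d'$, and $\zeta$ is small enough in terms of these. All distances between laws are in $\ell_1$.

Let $\phi\in\mathcal M$. By (M1), any two values of $\mathbf B_\phi h_\phi$ differ by at most $1+(1-1/\tau)H$. Hence $H\le\tau$, and all gaps are at most $\tau$. Theorem 2 then gives $K=O(1)$. By (2), $\delta_\phi$ is $4\tau$-Lipschitz for $\rho$, so
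$$\rho(o,z)\ge\frac{\delta}{4\tau}>\zeta\quad\text{for }o\in\mathcal O(\phi),\ z\notin\mathcal O(\phi).\tag{7}$$
In particular, $\mathcal O(\phi)$ is a union of cells.

Suppose that $u$ varies by at most $\zeta(1+\operatorname{sp}u)$ on each block of $\mathcal P$. Define $\tilde u$ on outcomes as the reward plus the value of $u$ at a fixed state of the observed block. Then, for every $\psi$ and $z$,
$$\operatorname{sp}\tilde u\le1+\operatorname{sp}u,\qquad|\mathbf B_\psi u(z)-P_\psi(z)\cdot\tilde u|\le\zeta(1+\operatorname{sp}u).\tag{8}$$
This applies to the bias of any ergodic MDP of $\Phi$ restricted to a union of cells. Indeed, states in one block then have the same available actions, and (2) bounds the variation of the bias.

Finally, let $v$ be a function on outcomes with $\operatorname{sp}v\le b$. Taking $f$ to be a multiple of $v$ and applying Hoeffding's lemma gives
$$I(P,Q)\ge2\Big[\frac{|(P-Q)\cdot v|}{b}-4\zeta\Big]_+^2.\tag{9}$$

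### C.1 Stability of the plan

**Lemma 3.** *Let $\phi\in\mathcal M$, and let $\psi\in\Phi$ be ergodic. Let $\mathcal C\supseteq\mathcal O(\phi)$ be a union of cells on which $\|P_\psi-P_\phi\|_1\le20\zeta$. Let $(g',h')$ be the optimal gain and bias of $\psi$ restricted to $\mathcal C$. Then $|g'-g_\phi|+\operatorname{sp}(h'-h_\phi)=O(\zeta)$, and*
$$g'+h'(x)-\mathbf B_\psi h'(z)=\delta_\phi(z)+O(\zeta)\quad\text{for all }z=(x,a)\in\mathcal C.$$

**Proof of Lemma 3.** By (8),
$$\xi:=\max_{z\in\mathcal C}|\mathbf B_\psi h'(z)-\mathbf B_\phi h'(z)|\le12\zeta(1+\operatorname{sp}h').$$
Let $\mathbf T$ be the optimal Bellman operator of $\phi$ restricted to $\mathcal C$. Then $\mathbf Th_\phi=g_\phi+h_\phi$ and $\|\mathbf Th'-g'-h'\|_\infty\le\xi$. Iterating $\mathbf T$ gives $|g'-g_\phi|\le\xi$.

By (M1), $\mathbf T$ contracts the span by a factor $1-1/\tau$, so $\operatorname{sp}(h'-h_\phi)\le2\tau\xi$. Thus $\xi\le12\zeta(1+\tau+2\tau\xi)$, which implies $\xi=O(\zeta)$. The error in the last claim is at most $|g'-g_\phi|+\operatorname{sp}(h'-h_\phi)+\xi$. $\square$

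**Lemma 4.** *Let $\phi,\hat\phi\in\mathcal M$ satisfy $\|P_\phi-P_{\hat\phi}\|_1\le6\zeta$ on $\mathcal Z$. Then $\mathcal O(\hat\phi)=\mathcal O(\phi)$, the plan $\eta$ of $\hat\phi$ exists, and*
$$\sum_{w\in\mathcal R\setminus\mathcal O(\phi)}\eta(w)=O(1),\qquad\sum_{w\in\mathcal R}\eta(w)\delta_\phi(w)\le K+O(\zeta^{1/3}).$$

**Proof of Lemma 4.** Lemma 3 with $\mathcal C=\mathcal Z$ gives $|\delta_{\hat\phi}-\delta_\phi|=O(\zeta)$. By (M3), the two MDPs have the same set $\mathcal O$ of optimal pairs.

Put $\beta=\zeta^{1/3}$. Let $\eta^*$ be feasible for the program defining $K$, with cost at most $K+\zeta$. Its total mass is at most $(K+\zeta)/\delta=O(1)$.

Consider any $\psi$ appearing in (4), and write $I_w=I(P_{\hat\phi}(w),P_\psi(w))$. Suppose first that $\|P_\psi(w)-P_{\hat\phi}(w)\|_1>10\zeta$ for some $w\in\mathcal R\cap\mathcal O$. Applying (9) to an indicator gives $I_w\ge2\zeta^2$. This term alone satisfies (4).

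Otherwise, $\|P_\psi-P_\phi\|_1\le18\zeta$ on $\mathcal O$, and Lemma 3 applies with $\mathcal C=\mathcal O$. If $(g',h')$ solved the unrestricted optimality equation of $\psi$, the lemma would show that $\hat\phi$ is safe for $\psi$. Hence some $z'=(x',a')\notin\mathcal O$ has $\mathbf B_\psi h'(z')>g'+h'(x')$. It follows that
$$F_\psi(z')\ge\delta_\phi(z')-O(\zeta).\tag{10}$$
We claim that
$$\sum_{z\notin\mathcal O}\eta^*(z)I_{[z]}\ge1-O(\beta).\tag{11}$$

*Coarse version.* By (8), $(P_\psi([z])-P_{\hat\phi}([z]))\cdot\tilde h_\phi=F_\psi(z)+O(\zeta)$. Combining (2), (9) and (10) gives
$$I_{[z]}\ge2\Big[\frac{\delta_\phi(z')}{H+1}-2\rho(z,z')\Big]_+^2-O(\zeta).$$
Now (11) follows from (3).

*Fine version.* We modify $\psi$ into an MDP $\psi'$ that is confusing for $\phi$. Let $\beta'=2\tau^2\beta$, and let $y^*$ maximize $h_\phi$. Set $\psi'=\phi$ on $\mathcal O$. Outside $\mathcal O$, set
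$$p_{\psi'}=(1-\beta-\beta')p_\psi+\beta p_\phi+\beta'\mathbf 1_{y^*},\qquad r_{\psi'}=(1-\beta-\beta')r_\psi+\beta r_\phi+\beta'.$$
The Lipschitz conditions hold within $\mathcal O$ and within its complement. Since the blocks of $\mathcal P$ are singletons, $\psi'$ is within $O(\beta)$ of $\psi$ at every pair. The remaining conditions therefore hold up to an additive $O(\beta)$, and (7) gives $\psi'\in\Phi_\gamma$.

Clearly $\phi\ll\psi'$. By (10) and (M3),
$$F_{\psi'}(z')-\delta_\phi(z')\ge-O(\zeta)-\beta\tau+\beta'(1-g_\phi)\ge\beta\tau-O(\zeta)>0.$$
Thus $\psi'\in\Delta_{\Phi_\gamma}(\phi)$, and $\sum_z\eta^*(z)\mathrm{KL}_{\phi|\psi'}(z)\ge1$.

For $z\notin\mathcal O$, the following inequalities hold pointwise:
$$P_{\psi'}(z)\ge\beta^2P_\phi(z),\qquad P_{\psi'}(z)\ge(1-\beta-\beta')^2P_\psi(z).$$
Define $f$ by $e^f=\max\{P_\phi(z)/P_{\psi'}(z),\beta\}$, with $0/0=0$. Then $\beta\le e^f\le\beta^{-2}$ and $P_{\psi'}(z)\cdot e^f\le1+\beta$. Consequently,
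$$P_\phi(z)\cdot f\ge\mathrm{KL}_{\phi|\psi'}(z),\qquad P_\psi(z)\cdot e^f\le1+O(\beta).$$
The laws $P'$ and $Q'$ in the definition of $I_{[z]}$ are within $13\zeta$ of $P_\phi(z)$ and within $2\zeta$ of $P_\psi(z)$, respectively. Using them changes the two expectations by $O(\zeta\beta^{-2})=O(\beta)$. Hence $I_{[z]}\ge\mathrm{KL}_{\phi|\psi'}(z)-O(\beta)$, which proves (11).

In both versions, move the mass of $\eta^*$ to the representatives and multiply it by $1+O(\beta)$. By (11), the result satisfies (4), and its cost is at most $K+O(\beta)$. The feasible set is closed and each free variable has cost at least $\delta$. So a minimizer exists, and its mass outside $\mathcal O$ is $O(1)$. Replacing $\delta_{\hat\phi}$ by $\delta_\phi$ changes its cost by $O(\zeta)$. $\square$

Taking $\phi=\hat\phi$ shows that every guess has a plan, of total mass at most $|\mathcal R|\zeta^{-2}+O(1)$.

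### C.2 Validity of the test

**Lemma 5.** *Let the true MDP be any ergodic $\psi\in\Phi$, and condition on the history up to the choice of a guess. If the guess is not safe for $\psi$, then it passes level $\ell$ with probability at most $e^{-\ell}$.*

**Proof of Lemma 5.** Given the past, each sample of $w$ has a law within $\zeta$ of $P_\psi(w)$. Fix functions $f_w$, and let $m_w$ be the maximum of $Q'\cdot e^{f_w}$ over such laws $Q'$. The product of $e^{f_w}/m_w$ over the successive samples is a non-negative supermartingale.

Put $n_w=n_0+\lceil\ell\eta(w)\rceil$. If level $\ell$ is passed, the logarithm of this product is at least
$$\sum_wn_w\Big(\min_{\|P'-P_{\hat\phi}(w)\|_1\le6\zeta}P'\cdot f_w-\log m_w\Big).$$
Apply Markov's inequality and optimize over the $f_w$. The probability of passing is at most $\exp(-\sum_wn_wI(P_{\hat\phi}(w),P_\psi(w)))$, which is at most $e^{-\ell}$ by (4). $\square$

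### C.3 Regret

Now fix $\zeta$. The constants $C_1,C_2,C_3$ below may depend on it, but not on $C_0$, $S$ or $A$. Only levels $\ell\le\ell_T:=1+\log T$ can begin by time $T$.

**The bounds on $\mathcal M$.** Let $\phi\in\mathcal M$. By (M2), each sample takes at most $C_1$ steps in conditional expectation.

Call an attempt *typical* if every empirical law that it computes is within $2\zeta$ of the corresponding $P_\phi(w)$. Apply the Azuma–Hoeffding inequality to each of the $4^{|\mathcal P|}$ sets of outcomes. Given the past, an attempt fails to be typical with probability at most
$$\theta=2|\mathcal R|\,4^{|\mathcal P|}\sum_{k\ge n_0}e^{-k\zeta^2/2}.$$
Since $n_0=C_0|\mathcal P|$, choosing $C_0$ large makes $\theta$ as small as we wish, uniformly in $|\mathcal P|$.

Call a guess *accurate* if $\|P_{\hat\phi}-P_\phi\|_1\le4\zeta$ on $\mathcal R$. The distance is then at most $6\zeta$ on $\mathcal Z$, so Lemma 4 applies. A typical attempt makes an accurate guess and never ends.

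We bound the expected regret of one attempt up to time $T$, excluding its final unrestricted run.

- Estimation costs at most $C_2n_0$.
- If the guess is accurate, Lemma 4 and (7) show that waiting, exploitation and samples of optimal representatives cost nothing. A sample of any other $w$ costs at most $\delta_\phi(w)+4\tau\zeta/3$. For $\zeta$ small enough, the total is at most $C_2n_0+(K+\gamma/2)\ell_T$.
- The guess is inaccurate with probability at most $\theta$. Sampling then costs at most $C_2(n_0+\ell_T)$. If the guess is safe for $\phi$, exploitation costs nothing, by (M3). Otherwise it costs at most $\tau\lceil e^\ell\rceil e^{-\ell}\le2\tau$ per level, by Lemma 5.

Attempt $i$ begins with probability at most $\theta^{i-1}$ and ends with probability at most $\theta^i$. Summing over attempts,
$$R_T(\phi)\le\frac{C_3n_0+(K+\gamma/2+C_3\theta)\ell_T}{1-\theta}+\tau\sum_{i\ge1}(2\theta)^i.$$
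Since $K$ is bounded uniformly on $\mathcal M$, a large enough $C_0$ gives $R_T(\phi)\le(K+\gamma)\log T+C'|\mathcal P|$, with $C'$ independent of $S$ and $A$. In the coarse version, $|\mathcal P|$ is bounded independently of $S$ and $A$. In the fine version, $|\mathcal P|=S$.

**Uniform goodness.** Let $\psi\in\Phi$ be ergodic, and let constants now depend on $\psi$. Attempt $i$ ends with a run of $2^i$ steps, so $O(\log T)$ attempts begin by time $T$. Together they contain $O(\log^2T)$ samples and $O(\log^2T)$ runs of UCRL2, each run of length $O(T)$.

By ergodicity, each sample takes bounded expected time. An unrestricted run has regret $O(\log T)$. The same holds for a run under a safe guess, because the restricted MDP is ergodic and has the same gain and bias as $\psi$. By Lemma 5, exploitation under an unsafe guess costs $O(1)$ per level in expectation. Hence $R_T(\psi)=O(\log^3T)$. $\square$
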